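# Sparse Matrix-Based Random Projection: Constant Row Sparsity Matches Gaussian Matrices on Every Bounded Classification Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

How many nonzero entries per row does a $\{0,\pm1\}$ random matrix need in order to classify as well as a Gaussian matrix? We prove that a constant number suffices. Let the data have any distribution on $[-1,1]^n$, with any labels, and let each projection be read with Gaussian noise of level $\sigma$. Then $(1+\varepsilon)m$ rows with $k=\mathrm{poly}(1/\sigma,1/\varepsilon)$ nonzero entries each have Bayes error at most $\varepsilon$ above that of $m$ Gaussian rows. The sparsity $k$ does not depend on $n$, $m$, the number of classes or the distribution. The same holds for the limiting nearest neighbor error. Both the extra rows and the additive error are necessary, and $k$ must be at least of order $(\sigma\varepsilon)^{-2}$. The comparison is one-sided: on some problems, Gaussian matrices need arbitrarily many more rows than sparse ones. For Gaussian mixture data with any bounded mixing distribution, the result extends to noiseless projections with $m\le n^{1-\beta}$ rows.

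## 1 Introduction

Sparse $\{0,\pm1\}$ matrices are a cheap substitute for Gaussian matrices in random projection (Achlioptas, 2003; Li et al., 2006). When the projected data are used for classification, the practical question is how sparse the matrix can be before accuracy suffers.

Lu et al. (2013) and Anonymous (n.d.) study this question. The latter paper reports that one or a few dozen nonzero entries per row perform about as well as Gaussian matrices, and sometimes better, on image, text and gene data. It explains this by computing the expected $\ell_1$ distance between projected points in two models with independent coordinates. The step from distance to accuracy is heuristic, so the observation about classification remains unproved.

Other existing results do not settle it. Johnson–Lindenstrauss bounds for row-sparse matrices control the lengths of well-spread vectors (Matoušek, 2008), but approximate distances do not determine the Bayes error. Tiomoko Ali et al. (2022) match the limiting kernels of ternary and dense random features under a high-dimensional mixture model. The closest result is the sparse–dense equivalence of Korada & Montanari (2011), which follows Montanari & Tse (2006) and uses essentially the observation model considered here. For independent binary coordinates and $m$ proportional to $n$, it matches the mutual information of the whole data vector up to $O(n/\sqrt k)$. A binary label carries one bit, so an error of that size says nothing about it.

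We compare the classification errors directly, replacing Gaussian rows by sparse rows one at a time. A central limit estimate costs $k^{-\Omega(1)}$ per row, which is too much to pay $m$ times. We show that it must be paid only a bounded expected number of times. At the other steps, a Gaussian row affects the posterior of the label almost entirely through one explicit quadratic statistic. A sparse row supplies that statistic equally well, and may supply more. Our contributions are as follows.

- We bound the excess error of $k$-sparse matrices over Gaussian matrices, uniformly in the matrix size and in the joint distribution of bounded data and labels (Theorem 1). To our knowledge, no such comparison was known.
- We show that the required sparsity is polynomial in $1/\sigma$ and $1/\varepsilon$ from both sides, and that the reverse comparison is false (Theorem 2).
- We extend the comparison to noiseless projections of Gaussian mixture data (Theorem 3).

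## 2 Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\phi_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density and $\Phi$ for the standard normal distribution function. The letter $C$ denotes absolute constants. Proofs are in Appendix A.

### 2.1 The distribution of sparse matrices

**Definition 1.** For $1\le k\le n$, a *$k$-sparse row* $r\in\mathbb R^n$ has a uniformly random support of size $k$, on which its entries are $\pm\sqrt{n/k}$ with independent fair signs. The index $k=\infty$ denotes a *Gaussian row* $r\sim\mathcal N(0,I_n)$. The matrix $R\in\mathbb R^{m\times n}$ has independent rows of one type.

Up to scaling, the sparse ensemble is that of Anonymous (n.d.). In all cases $\mathbb E\,rr^\top=I_n$.

### 2.2 The distribution of original data

The data vector is $h\in[-1,1]^n$, and $x=h/\sqrt n$. Its label $u$ is one of the standard basis vectors of $\mathbb R^d$, where $d$ is the number of classes. The pair $(u,h)$ is independent of $R$ and has an arbitrary joint law. This includes two-point data with any dependence between coordinates.

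### 2.3 The classification model

The classifier knows $R$ and observes
$$y=Rx+\sigma z,\qquad z\sim\mathcal N(0,I_m),\qquad 0<\sigma\le1, \tag{1}$$
with $z$ independent of everything else. Thus a sparse row returns $k^{-1/2}\sum\pm h_i$ plus noise. Some limit on precision is needed, since one exact Gaussian projection identifies any point of a finite set.

With $\eta=\mathbb E[u\mid R,y]$, let $\mathcal E_k(m)$ denote either of
$$1-\mathbb E\max_j\eta_j,\qquad\qquad 1-\mathbb E|\eta|^2. \tag{2}$$
The first is the Bayes error. The second is the limiting error of the nearest neighbor classifier as the training set grows (Cover & Hart, 1967). Both are averaged over $R$. By Jensen's inequality, neither can decrease when the observation is degraded, so both are nonincreasing in $m$.

## 3 The Classification Error with Arbitrary Bounded Data

### 3.1 Theoretical analysis

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for both errors in (2), all $k\le n$, all $\sigma\in(0,1]$ and every law of $(u,h)$.*

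*(P1) For every $M\ge1$,*
$$\frac1M\sum_{m=1}^M\big(\mathcal E_k(m)-\mathcal E_\infty(m)\big)_+\le\frac{2}{\sigma k^{c}}. \tag{3}$$

*(P2) For every $m\ge1$ and $\varepsilon\in(0,1]$,*
$$\mathcal E_k\big(\lfloor(1+\varepsilon)m\rfloor\big)\le\mathcal E_\infty(m)+\frac{4}{\varepsilon\sigma k^{c}}. \tag{4}$$

*Both bounds remain valid if the noise level of the sparse rows is raised to any $\sigma_1\in[\sigma,(1+k^{-1/2})\sigma]$.*

**Remarks of Theorem 1:**

- By P2, any $k\ge k_0=\lceil(4/(\sigma\varepsilon^2))^{1/c}\rceil$ gives excess error at most $\varepsilon$. Projecting one vector then takes $O(km)$ operations instead of $mn$. No condition such as $m\gtrsim\sqrt n$ is needed.
- By P1, for most values of $m$ no extra rows are needed.
- One nonzero entry per row suffices at the cost of a constant factor in $m$. Let $n\ge k_0$. Adding $k_0$ one-sparse observations with distinct positions and dividing by $\sqrt{k_0}$ gives a $k_0$-sparse observation with the same noise level. Collecting these positions takes at most $k_0^2$ rows on average. Markov's inequality gives
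$$\mathcal E_1\big(\lceil2k_0^2m/\varepsilon\rceil\big)\le\mathcal E_\infty(m)+2\varepsilon .$$
So any label that can be predicted from $m$ noisy Gaussian projections can be predicted nearly as well from $O_{\sigma,\varepsilon}(m)$ random coordinates.

### 3.2 Limits of the comparison

**Theorem 2.** *Let $\mathcal E$ be the Bayes error. Fix $k\ge1$, $\sigma\in(0,1]$ and $\varepsilon\in(0,1/2)$.*

*(P3) There are $n,m$ and a two-class problem on $\{\pm1\}^n$ with*
$$\mathcal E_k(2m)>\mathcal E_\infty(m)+\frac1{40}\min\Big\{1,\frac1{\sigma\sqrt k}\Big\}.$$

*(P4) There are $n,m$ and a two-class problem on $\{\pm1\}^n$ with*
$$\mathcal E_\infty(m)\le\varepsilon,\qquad \mathcal E_k\Big(\Big\lfloor\Big(1+\frac1{4k\sigma^2}\Big)m\Big\rfloor\Big)\ge\frac12-\varepsilon .$$

*(P5) For every $m$, there are $n$ and a two-class problem on $[-1,1]^n$ with*
$$\mathcal E_k\big(\lceil Ck^2/\varepsilon\rceil\big)\le\varepsilon,\qquad\mathcal E_\infty(m)\ge\frac12-\varepsilon .$$

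**Remarks of Theorem 2:**

- By P3, a guaranteed excess error $\varepsilon<1/40$ requires $k\ge(40\sigma\varepsilon)^{-2}$, even with twice as many rows. Together with P2, the minimum sparsity is $(\sigma\varepsilon)^{-\Theta(1)}$.
- By P4, neither the averaging in P1 nor the extra rows in P2 can be removed.
- By P5, the two errors need not be close, however large the fixed sparsity $k$ is. Theorem 1 therefore cannot follow from a two-sided universality statement.

## 4 The Classification Error with Gaussian Mixture Data

Now let the data be $\tilde h=h+\sigma\xi$, where $(u,h)$ is as in Section 2.2 and $\xi\sim\mathcal N(0,I_n)$ is independent. This covers every spherical Gaussian mixture with common variance $\sigma^2$ and centers in the cube. The classifier observes $R\tilde h$ exactly. Write $\tilde{\mathcal E}_k(m)$ for either resulting error in (2).

**Theorem 3.** *Let $\beta\in(0,1)$ and $k\ge9\lceil1/\beta\rceil^2$. There is $n_0(k,\beta)$ such that, for all $n\ge n_0$, $m\le n^{1-\beta}$, $\sigma,\varepsilon\in(0,1]$ and every law of $(u,h)$,*
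$$\tilde{\mathcal E}_k\big(\lfloor(1+\varepsilon)m\rfloor\big)\le\tilde{\mathcal E}_\infty(m)+\frac{9}{\varepsilon\sigma k^c}.$$

**Remarks of Theorem 3:** The spread of the mixture components takes the place of measurement noise. The number of components and the dependence between coordinates are unrestricted. The range of $m$ includes the scale $\sqrt n$ emphasized by Anonymous (n.d.).

## 5 Conclusion

At fixed precision, a bounded number of nonzero entries per row matches Gaussian projection on every bounded classification problem, up to an arbitrarily small loss in rows and accuracy. The exponent $c$ from our proof is very small, so the theorem does not certify the empirical figure of a few dozen. We leave open whether the order $(\sigma\varepsilon)^{-2}$ is sufficient, whether Theorem 3 extends to $m$ proportional to $n$, and whether a similar comparison holds between two finite sparsities.

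## References

D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4):671–687, 2003.

Anonymous. The sparse matrix-based random projection: An analysis of matrix sparsity for classification. Manuscript under review, n.d.

E. Carlen, M. C. Carvalho, and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.*, 191:1–54, 2003.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 13(1):21–27, 1967.

S. B. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 57(4), 2011. arXiv:1004.0557.

P. Li, T. Hastie, and K. Church. Very sparse random projections. In *KDD*, 2006.

W. Lu, W. Li, K. Kpalma, and J. Ronsin. Sparse matrix-based random projection for classification. arXiv:1312.3522, 2013.

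J. Matoušek. On variants of the Johnson–Lindenstrauss lemma. *Random Struct. Algorithms*, 33(2):142–156, 2008.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19(4):385–403, 2008.

A. Montanari and D. Tse. Analysis of belief propagation for non-linear problems: The example of CDMA. In *IEEE Information Theory Workshop*, 2006.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252, 2016.

G. Reeves and H. Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. In *ISIT*, 2016.

H. Tiomoko Ali, Z. Liao, and R. Couillet. Random matrices in service of ML footprint: Ternary random features with no performance loss. In *ICLR*, 2022. arXiv:2110.01899.

## A Appendix

### A.1 Proof of Theorem 1

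In this subsection, $A\lesssim B$ means $A\le C\sigma^{-C}B$, and $O(\cdot)$ hides the same factor. Sparse rows have noise level $\sigma_1$. We assume $n\ge2$, since the theorem is trivial for $k=1$.

We use two standard forms of hypercontractivity (O'Donnell, 2014, Chapters 9–11).

- **(H1)** If $\omega,\omega'$ are $\rho$-correlated copies of a centered Gaussian vector, then $\mathbb E F(\omega)F(\omega')\le\|F\|_{1+|\rho|}^2$.
- **(H2)** For a vector-valued polynomial of degree at most two in independent Gaussians or fair signs, the $L^8$ norm is at most $C$ times the $L^2$ norm.

Fix a convex function $\varphi\in C^3(\mathbb R^d)$ that is 1-Lipschitz and bounded by 2 on the probability simplex. Suppose its second and third derivatives have operator norm at most $\Lambda$ everywhere, where $\Lambda\ge1$.

Let $\pi$ be any law of $(u,x)$ as in Section 2.2. It will later be a posterior. Put
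$$\eta=\mathbb Eu,\qquad\bar x=\mathbb Ex,\qquad v=x-\bar x,\qquad\Sigma=\mathbb Evv^\top,\qquad s^2=\sigma^2+\mathbb E|v|^2\in[\sigma^2,2].$$
For an independent copy $x'$ of $x$, put
$$\kappa=\operatorname{Var}|x-x'|^2=2\operatorname{Var}|v|^2+4\|\Sigma\|_F^2\le4 .$$
Write a new observation as $\omega=(r,t)$, where $t=y-r^\top\bar x$. For a row of type $k$, define
$$f_k(\omega)=\mathbb E[u\mid\omega]-\eta,\qquad D_k=\mathbb E|f_k|^2,\qquad J_k=\mathbb E\varphi(\eta+f_k).$$

#### Step 1: An additive estimate, and how often it is needed

**Lemma 1.** *For every $\pi$, $|J_\infty-J_k|\lesssim k^{-1/10}$.*

*Proof.* Let $\mathbf p(y)=\mathbb E_\pi[u\,\phi_\sigma(y-r^\top x)]$ and $p=\sum_j\mathbf p_j$. At noise level $\sigma$, we have $J=\mathbb E_r\int p\,\varphi(\mathbf p/p)\,dy$. The assumptions on $\varphi$ give
$$|p\,\varphi(\mathbf p/p)-p'\varphi(\mathbf p'/p')|\le3|p-p'|+|\mathbf p-\mathbf p'|. \tag{5}$$
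Thus changing $\sigma_1$ to $\sigma$ costs at most $4\|\phi_\sigma-\phi_{\sigma_1}\|_1\le Ck^{-1/2}$.

Next replace $\pi$ by the empirical law of $L$ independent samples. By (5), for either row type the expected cost is at most
$$4L^{-1/2}\int\big(\mathbb E\,\phi_\sigma(y-r^\top x)^2\big)^{1/2}dy\lesssim L^{-1/2},$$
where we used Cauchy–Schwarz with weight $1+y^2$.

Fix the samples, and let $X$ be the $L\times n$ matrix of their $x$-values. The integral in $J$ is now $F(Xr)$, and by (5) the function $F$ is $4/(\sigma\sqrt L)$-Lipschitz. Convolve $F$ with $\mathcal N(0,I_L/L)$. This changes $F$ by $O(L^{-1/2})$, and makes its second and third derivatives $O(1)$ and $O(\sqrt L)$ in operator norm.

Given the support $S$ of a sparse row, $Xr$ is a sum of $k$ randomly signed vectors of length at most $\sqrt{L/k}$. By Taylor's formula, replacing the signs by Gaussians one at a time costs $O(L^2/\sqrt k)$. The resulting Gaussian vector has a covariance $\Gamma_S$ whose mean over $S$ is $XX^\top$. Each entry of $\Gamma_S$ averages $k$ numbers in $[-1,1]$ sampled without replacement, so $\mathbb E\|\Gamma_S-XX^\top\|_F\le L/\sqrt k$. Gaussian interpolation from $\Gamma_S$ to $XX^\top$ therefore costs $O(L^{3/2}/\sqrt k)$. Take $L=\lceil k^{1/5}\rceil$. □

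Now observe a sequence of Gaussian rows, starting from any law. Let $\mathcal F_a$ be generated by the first $a$ observations. A subscript $a$ refers to the posterior $\pi_a$ given $\mathcal F_a$. Orthogonality of martingale increments gives
$$\sum_a\mathbb E D_{\infty,a}\le1, \tag{6}$$
and likewise for $D_k$ along a sequence of sparse rows.

The next lemma is a version of the principle that added observations decorrelate a posterior (Montanari, 2008; Reeves & Pfister, 2016).

**Lemma 2.** $\sum_a\mathbb E\kappa_a^2\le C$.

*Proof.* For one Gaussian row,
$$\mathbb E\langle v,t\Sigma r\rangle=\|\Sigma\|_F^2,\qquad\mathbb E|t\Sigma r|^2=s^2\|\Sigma\|_F^2+2\operatorname{tr}\Sigma^3\le4\|\Sigma\|_F^2 .$$
By Cauchy–Schwarz, $\mathbb E|\mathbb E[v\mid\omega]|^2\ge\|\Sigma\|_F^2/4$.

Let $V=\operatorname{Var}|x|^2$. Since $\operatorname{Cov}(|x|^2,y^2)=V$ and $\mathbb Ey^4\le12$, we also have $\operatorname{Var}\mathbb E[\,|x|^2\mid\omega]\ge V^2/12$. The posterior means of $x$ and $|x|^2$ are bounded martingales, so $\sum_a\mathbb E(\|\Sigma_a\|_F^2+V_a^2)\le C$.

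Finally, $|v|^2=|x|^2-2\bar x^\top v-|\bar x|^2$ implies $\kappa\le4V+20\|\Sigma\|_F$. □

#### Step 2: A quadratic statistic shared by both row types

Let $K=\mathbb E(u-\eta)v^\top$ and $\mu=\mathbb E(u-\eta)|v|^2$. Define
$$\ell(\omega)=\frac{t}{s^2}Kr+\frac{t^2-s^2}{2s^4}\mu,\qquad Q=\frac{KK^\top}{s^2}+\frac{\mu\mu^\top}{2s^4},\qquad q=\operatorname{tr}Q .$$
For a Gaussian row, put $\Delta=\mathbb E|f_\infty-\ell|^2$. Let $\delta_k=\sqrt\kappa+k^{-1/2}$, so that $\delta_\infty=\sqrt\kappa$.

**Lemma 3.** *For either row type,*
$$\mathbb Ef_k\ell^\top=Q,\qquad\mathbb E\ell\ell^\top\preceq(1+O(\delta_k))Q,\qquad\mathbb E|\ell|^4\lesssim\delta_kq,\qquad q\lesssim D_k .$$

*Proof.* We have $\mathbb E[tr\mid u,x]=v$, and $\mathbb E[t^2\mid u,x]-|v|^2$ is constant. Hence $\mathbb Ef_k\ell^\top=\mathbb E(u-\eta)\ell^\top=Q$.

For a Gaussian row and $\alpha\in\mathbb R^n$,
$$\begin{aligned}\mathbb E\,t^2(\alpha^\top r)^2&=s^2|\alpha|^2+2\alpha^\top\Sigma\alpha,\\ \mathbb E\,t(t^2-s^2)\,\alpha^\top r&=3\operatorname{Cov}(|v|^2,\alpha^\top v),\\ \mathbb E(t^2-s^2)^2&=2s^4+3\operatorname{Var}|v|^2 .\end{aligned}\tag{7}$$
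For a sparse row, $\mathbb E\prod_{j=1}^4r^\top w_j$ equals $\chi$ times its Gaussian value plus $(n/k-3\chi)\sum_i\prod_jw_{ji}$, where
$$\chi=\mathbb Er_1^2r_2^2=\frac{n(k-1)}{k(n-1)}\in[1-1/k,1].$$
Every fourth moment in (7) has at least two of the $w_j$ equal to $v$, and $v_i^2\le4/n$. Including the change of noise level, the three expressions therefore change by at most $Ck^{-1/2}$ times $|\alpha|^2$, $|\alpha|$ and $1$, respectively. Taking $\alpha=K^\top w$ gives $\mathbb E(w^\top\ell)^2=(1+O(\delta_k))\,w^\top Qw$, which is the second claim.

The columns of $K$ satisfy $n|K_i|^2\le n\operatorname{Var}x_i\le1$. Conditioning on $S$ and $v$, and using Cauchy–Schwarz and (H2),
$$\mathbb E\,t^4|Kr|^4\le C\,\mathbb E\Big(\frac1k\sum_{i\in S}n|K_i|^2\Big)^2\le C\big(\|K\|_F^4+\|K\|_F^2/k\big).$$
For a Gaussian row the bound is $C\|K\|_F^4$. Hence $\mathbb E|\ell|^4\lesssim q^2+q/k$. Cauchy–Schwarz gives $\|K\|_F^2\le\|\Sigma\|_{\rm op}$ and $|\mu|^2\le\operatorname{Var}|v|^2$, so $q\lesssim\sqrt\kappa$. This proves the third claim.

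The fourth follows from $q^2=(\mathbb E\langle f_k,\ell\rangle)^2\le D_k\,\mathbb E|\ell|^2$. □

**Lemma 4.** $J_\infty-J_k\lesssim\Lambda\big(\sqrt{\Delta D_\infty}+\sqrt{\delta_k}\,(D_\infty+D_k)\big)$.

*Proof.* Put $B(w)=\varphi(\eta+w)-\varphi(\eta)-\langle\nabla\varphi(\eta),w\rangle$ and $H=\nabla^2\varphi(\eta)\succeq0$. Then $J_k-\varphi(\eta)=\mathbb EB(f_k)$. By Lemma 3, $\mathbb E|\ell|^3\lesssim\sqrt{\delta_k}\,q$ for both row types.

For the Gaussian row, convexity gives $B(f_\infty)\le B(\ell)+\Lambda|f_\infty||f_\infty-\ell|$. Expanding $B(\ell)$ to second order,
$$\mathbb EB(f_\infty)\le\tfrac12\operatorname{tr}(HQ)+O(\Lambda\sqrt{\delta_k}\,q)+\Lambda\sqrt{\Delta D_\infty}.$$
For the sparse row, convexity and Taylor's formula give
$$B(f_k)\ge B(\ell)+\langle\nabla B(\ell),f_k-\ell\rangle\ge\ell^\top Hf_k-\tfrac12\ell^\top H\ell-\Lambda\big(2|\ell|^3+|\ell|^2|f_k|\big).$$
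By Lemma 3, $\mathbb EB(f_k)\ge\frac12\operatorname{tr}(HQ)-O(\Lambda\sqrt{\delta_k}\,D_k)$. Subtract the two bounds. □

#### Step 3: Gaussian rows reveal little beyond the quadratic statistic

All rows in this step are Gaussian, and we write $f=f_\infty$ and $D=D_\infty$. The following proposition is the core of the proof.

**Proposition 1.** *There is an absolute constant $C_0\ge4$ such that, for every initial law and every integer $N\ge2$,*
$$\sum_{a\ge0}\mathbb E\big[\Delta_a\,\mathbf 1\{\kappa_a\le N^{-C_0}\}\big]\lesssim N^{-1/2}.$$

The idea is that the non-quadratic part of $f$ can be estimated from $N$ rows with variance of order $N^{-2}$ instead of $N^{-1}$. If that part mattered, blocks of $N$ rows would reveal more about the label than (6) allows. We need three lemmas.

Given $v$, the observation $\omega$ has a centered Gaussian law $P_v$ on $\mathbb R^{n+1}$. Let $P=\mathbb E_vP_v$. Let $P_*=\mathcal N(0,I_n)\otimes\mathcal N(0,s^2)$, with expectation $\mathbb E_*$. Let $\tau$ be the total variation distance between $\mathbb E_vP_v^{\otimes2}$ and $P_*^{\otimes2}$. The first lemma is a conditional central limit theorem, proved by the second-moment method used in Reeves (2016).

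**Lemma 5.** $\tau\lesssim\kappa^{1/4}$.

*Proof.* Let $G$ be the $2\times n$ matrix of the two rows, and let $p_G=\mathbb E_v\phi_\sigma(\cdot-Gv)$. Put $W=2\sigma^2+|x-x'|^2$, so that $\mathbb EW=2s^2$. Gaussian integration in $\mathbb R^2$, followed by Jensen's inequality for the middle term, gives
$$\begin{aligned}2\pi\,\mathbb E\!\int(p_G-\phi_s)^2&=\mathbb E\frac1W-2\,\mathbb E\frac1{\sigma^2+s^2+|v|^2}+\frac1{2s^2}\\&\le\mathbb E\frac1W-\frac1{\mathbb EW}=\mathbb E\frac{(W-\mathbb EW)^2}{W(\mathbb EW)^2}\lesssim\kappa .\end{aligned}$$
Since $(\phi_s-p_G)_+\le\phi_s^{1/2}|\phi_s-p_G|^{1/2}$, Hölder's inequality gives
$$\tau\le\Big(\int\phi_s^{2/3}\Big)^{3/4}\Big(\mathbb E\!\int(p_G-\phi_s)^2\Big)^{1/4}\lesssim\kappa^{1/4}.\qquad\square$$

For $N$ observations of the same $x$, all centered by the same $\bar x$, define
$$\mathcal A\psi=\mathbb E_\theta\,\psi\Big(\sum_{j=1}^N\theta_j\omega_j\Big),$$
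where $\theta$ is uniform on the unit sphere of $\mathbb R^N$. The damping of high-degree terms by such rotations is familiar from Kac's model (Carlen et al., 2003). Because $P_v$ is a centered Gaussian law,
$$\mathbb E[\mathcal A\psi\mid u,x]=\mathbb E[\psi(\omega_1)\mid u,x],\qquad\mathbb E\big[|\mathcal A\psi|^2\mid v\big]=\mathbb E\big[\langle\psi(\omega_1),\psi(\omega_\rho)\rangle\mid v\big]. \tag{8}$$
Here $\omega_\rho=\rho\,\omega_1+\sqrt{1-\rho^2}\,\omega_2$, and $\rho$ is independent and distributed as $\theta_1$. In particular, $\mathbb E\rho^4\le3/N^2$.

**Lemma 6.** *There is an absolute constant $C_0\ge4$ such that, if $\kappa\le N^{-C_0}$, some function $\psi:\mathbb R^{n+1}\to\mathbb R^d$ satisfies*
$$\mathbb E|\psi|^2\lesssim D,\qquad\mathbb E\big[|\mathcal A\psi|^2\mathbf 1\{|v|\le12s\}\big]\lesssim\frac D{N^2},\qquad\Delta\le2\,\mathbb E\langle u-\eta,\psi\rangle+O\Big(\frac D{N^2}\Big).$$

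*Proof.* Put $T=N^{1740}$ and $C_0=8\cdot1742$. By Lemma 5, $T\tau\le T\sqrt\tau\lesssim N^{-2}$. Let $A=\{|f|^2>TD\}$. Then $P(A)\le1/T$, so $P_*(A)\lesssim1/T$.

Let $w$ be the orthogonal projection of $f\mathbf 1_{A^c}$ in $L^2(P_*)$ onto the polynomials of degree at most two. Set
$$\psi=f-w=\psi_1+\psi_2,\qquad\psi_1=f\mathbf 1_A,\qquad\psi_2=f\mathbf 1_{A^c}-w .$$
Since $|f|^2\le TD$ on $A^c$,
$$\mathbb E_*|w|^2+\mathbb E_*|\psi_2|^2\le(1+T\tau)D=(1+O(N^{-2}))D. \tag{9}$$

*First claim.* Write $w=w_0(r)+(t/s)w_1(r)+(t^2/s^2-1)w_2$. The three terms are orthogonal under $P_*$. Under $P_*$ and under every $P_v$, the vector $r$ is standard Gaussian and $t$ is centered Gaussian with variance at most 5. Hölder's inequality, (H2) and (9) give $\|w\|_{L^4}^2\lesssim D$ under both $P$ and $P_*$. This proves the first claim. It also gives $\|\psi_2\|_{L^4}^2\lesssim TD$ under both laws.

*Second claim, for $\psi_1$.* Suppose $|v|\le12s$. Under $P_v$, the variance of $t$ is at most $145s^2$. Also $dP_v/dP_*\le(s/\sigma)e^{t^2/(2s^2)}$. Splitting at $t^2=s^2\log T$,
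$$P_v(A)\le2T^{-1/290}+(s/\sigma)\sqrt T\,P_*(A)\lesssim N^{-6}.$$
For fixed $|\rho|\le1/2$, (H1) and Hölder's inequality bound the correlation in (8) by
$$\|\psi_1\|_{L^{3/2}(P_v)}^2\le P_v(A)^{1/3}\,\|f\|_{L^2(P_v)}^2 .$$
For other $\rho$ it is at most $\|f\|^2_{L^2(P_v)}$, and $\Pr(|\rho|>1/2)\le48/N^2$. Averaging over $v$ gives the required bound for $\psi_1$.

*Second claim, for $\psi_2$.* Every $P_v$ is symmetric, so $f$ is even. Hence the Hermite expansion of $\psi_2$ under $P_*$ contains only even degrees that are at least four. For fixed $\rho$, it follows that
$$\mathbb E_{P_*^{\otimes2}}\langle\psi_2(\omega_1),\psi_2(\omega_\rho)\rangle\le\rho^4\,\mathbb E_*|\psi_2|^2\lesssim\rho^4D .$$
Both $\omega_1$ and $\omega_\rho$ have law $P_*$ under $P_*^{\otimes2}$, and both have law $P$ under $\mathbb E_vP_v^{\otimes2}$. By Cauchy–Schwarz and the $L^4$ bounds, changing from the first joint law to the second costs $O(TD\sqrt\tau)=O(D/N^2)$. Averaging over $\rho$ gives $\mathbb E|\mathcal A\psi_2|^2\lesssim D/N^2$.

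*Third claim.* Every scalar polynomial $g$ of degree at most two satisfies
$$\mathbb E[(u-\eta)g(\omega)]=\mathbb E_*[\ell g].$$
Indeed, both sides equal $K_i$ for $g=tr_i$, equal $\mu$ for $g=t^2$, and vanish for the other monomials. Since $\mathbb E_*|\ell|^2=q$, (9) yields
$$D-\mathbb E\langle u-\eta,\psi\rangle=\mathbb E_*\langle\ell,w\rangle\le\tfrac12q+\tfrac12(1+O(N^{-2}))D .$$
Thus $D-q\le2\,\mathbb E\langle u-\eta,\psi\rangle+O(D/N^2)$. By Lemma 3,
$$\Delta=D-2q+\mathbb E|\ell|^2\le D-q+O(\sqrt\kappa\,D),$$
and the claim follows. □

Put $\gamma=N^{-C_0}$, and call time $a$ *regular* if $\kappa_a\le\gamma$. The next lemma handles the restriction $|v|\le12s$ at all regular times at once.

**Lemma 7.** *Let $\Omega$ be the event that $|x-\bar x_a|>12s_a$ at some regular time $a$. Then $\Pr(\Omega)\lesssim\gamma$.*

*Proof.* Fix $\lambda=2^j\sigma\le\sqrt2$ with $j\ge0$. Let $\nu$ be the first regular time with $s_\nu\in[\lambda,2\lambda)$, and let $\mathcal B$ be the closed ball of radius $4\lambda$ about $\bar x_\nu$. By Chebyshev's inequality for $|v|^2$ under $\pi_\nu$, the event $E=\{\nu<\infty,\ x\notin\mathcal B\}$ has probability at most $\gamma/\sigma^4$. By Doob's inequality, $\sup_a\Pr(E\mid\mathcal F_a)\le1/2$ except with probability at most $2\gamma/\sigma^4$.

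Outside these two exceptional events, consider any regular time $a$ with $s_a\in[\lambda,2\lambda)$. Then $a\ge\nu$, $x\in\mathcal B$ and $\pi_a(\mathcal B)\ge1/2$. The ball of radius $4\lambda$ about $\bar x_a$ has $\pi_a$-mass at least $3/4$, so it meets $\mathcal B$. Hence $|x-\bar x_a|\le12\lambda\le12s_a$. Sum over the at most $2+\log_2(1/\sigma)$ values of $\lambda$. □

*Proof of Proposition 1.* Fix a finite horizon $M$. At regular times, let $\psi_a$ be the function constructed in Lemma 6 for $\pi_a$. At other times, let $\psi_a=0$. Set
$$\xi_a=\psi_a(\omega_{a+1})-\mathbb E[\psi_a(\omega_{a+1})\mid\mathcal F_a].$$
These are martingale differences, and $\sum_a\mathbb E|\xi_a|^2\lesssim1$ by (6). By Lemma 6 and (6), it suffices to prove
$$\sum_{a<M}\mathbb E\langle u,\xi_a\rangle\lesssim N^{-1/2}. \tag{10}$$

Let $I_a$ indicate that the event in Lemma 7 has occurred by time $a$. It is nondecreasing in $a$ and is determined by $x$ and $\mathcal F_a$. Let $\mathcal G_a$ be generated by $\mathcal F_a$ and $I_0,\dots,I_a$, and let $\zeta_a=\mathbb E[u\mid\mathcal G_a]$. On $\{I_a=0\}$, $\zeta_a$ equals the $\mathcal F_a$-measurable probability vector
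$$\eta_a^0=\frac{\mathbb E[u(1-I_a)\mid\mathcal F_a]}{\Pr(I_a=0\mid\mathcal F_a)},$$
which we set to $\eta_a$ when the denominator vanishes. Since $\mathbb E\langle\eta_a^0,\xi_a\rangle=0$,
$$\mathbb E\langle u,\xi_a\rangle=\mathbb E\big[I_a\langle u-\eta_a^0,\xi_a\rangle\big]+\mathbb E\big[(1-I_a)\langle u-\zeta_a,\xi_a\rangle\big]. \tag{11}$$

The times with $I_a=1$ form an interval, which is empty outside $\Omega$. Therefore
$$\Big|\sum_{a<M}I_a\langle u-\eta_a^0,\xi_a\rangle\Big|\le2\cdot\mathbf 1_\Omega\Big(\max_{j\le M}\Big|\sum_{a<j}\xi_a\Big|+\max_{j\le M}\Big|\sum_{a<j}\langle\eta_a^0,\xi_a\rangle\Big|\Big).$$
By Cauchy–Schwarz, Doob's $L^2$ inequality and Lemma 7, the first terms in (11) sum to $O(\sqrt\gamma)$.

In the second term of (11), the centering of $\xi_a$ is $\mathcal G_a$-measurable and can be dropped. Conditioning on $(u,x,\mathcal F_a)$ and using (8), we may replace $\psi_a(\omega_{a+1})$ by $\mathcal A\psi_a$, computed from observations $a+1,\dots,a+N$ centered by $\bar x_a$. Conditioning next on $\mathcal G_{a+N}$, the term becomes
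$$\mathbb E\big[(1-I_a)\langle\zeta_{a+N}-\zeta_a,\mathcal A\psi_a\rangle\big]\lesssim\frac1N\big(\mathbb E|\zeta_{a+N}-\zeta_a|^2\big)^{1/2}(\mathbb ED_a)^{1/2}.$$
Here Lemma 6 applies because $I_a=0$ forces $|x-\bar x_a|\le12s_a$ at a regular time.

The martingale $\zeta_a$ lies in the unit ball, so $\sum_a\mathbb E|\zeta_{a+N}-\zeta_a|^2\le N$. By Cauchy–Schwarz and (6), the second terms in (11) sum to $O(N^{-1/2})$. This proves (10). Let $M\to\infty$. □

#### Step 4: Replacing the rows

**Proof of P1.** Let $\pi_{a,b}$ be the posterior after $a$ Gaussian rows and $b$ sparse rows, and let $\Psi(a,b)=\mathbb E\varphi(\eta_{a,b})$. Telescoping gives
$$\Psi(m,0)-\Psi(0,m)=\sum_{a+b=m-1}\mathbb E\big[(J_\infty-J_k)(\pi_{a,b})\big].$$
Hence
$$\sum_{m=1}^M\big(\Psi(m,0)-\Psi(0,m)\big)_+\le\sum_{a,b<M}\mathbb E\big[(J_\infty-J_k)_+(\pi_{a,b})\big]. \tag{12}$$
Take $N=\lfloor k^{1/(40C_0)}\rfloor$ and $\gamma=N^{-C_0}$. We may assume $N\ge2$, since otherwise $k$ is bounded and (13) below is trivial. For each $b$, Lemma 2 and Proposition 1 apply conditionally on the sparse observations.

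By Lemma 2, the expected number of pairs $(a,b)$ with $\kappa>\gamma$ is at most $CM\gamma^{-2}$. By Lemma 1, their contribution to (12) is $O(M\gamma^{-2}k^{-1/10})=O(M/N)$.

At the other pairs, $\delta_k\le2/N$, and we use Lemma 4. By (6), applied in $a$ and in $b$ respectively, $\sum_{a,b}\mathbb ED_\infty\le M$ and $\sum_{a,b}\mathbb ED_k\le M$. Proposition 1 and Cauchy–Schwarz bound the contribution of these pairs by $O(\Lambda MN^{-1/4})$. So, for an absolute $c_1>0$,
$$\frac1M\sum_{m=1}^M\big(\Psi(m,0)-\Psi(0,m)\big)_+\lesssim\Lambda k^{-c_1}. \tag{13}$$

For the nearest neighbor error, take $\varphi(\eta)=|\eta|^2/2$.

For the Bayes error, take $\varphi(\eta)=(p^{-p}+\sum_j\eta_j^p)^{1/p}$ with an even integer $p\ge4$. This function is convex and 1-Lipschitz. On the simplex,
$$\max_j\eta_j\le\varphi(\eta)\le\frac1p+\big(\max_j\eta_j\big)^{1-1/p}\le\max_j\eta_j+\frac2p .$$
For $j\le3$, Hölder's inequality bounds the $j$-th derivative of $\varphi^p$ in a unit direction by $p^j\varphi^{p-j}$. The chain rule then bounds that of $\varphi$ by $C(p/\varphi)^{j-1}$. As $\varphi\ge1/p$, we may take $\Lambda=Cp^4$, independently of $d$. Choose $p\asymp k^{c_1/5}$.

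In both cases, the left side of (3) is at most $C\sigma^{-C}k^{-c_1/5}$ for some $C\ge1$. It is also at most 1, so it is at most the $C$-th root of this bound. Since $C^{1/C}<2$, (3) follows with $c=c_1/(5C)$.

**Proof of P2.** Let $M=\lfloor(1+\varepsilon)m\rfloor\le2m$. There are at least $\varepsilon m$ integers $j\in[m,M]$. By monotonicity, each satisfies $\mathcal E_k(j)-\mathcal E_\infty(j)\ge\mathcal E_k(M)-\mathcal E_\infty(m)$. Now (4) follows from (3). □

### A.2 Proof of Theorem 2

For P3 and P4, let $h_1,\dots,h_L$ be independent fair signs, and let the other coordinates equal 1. The class is $\prod_{i\le L}h_i$. Put $t=1/(\sigma\sqrt k)$. We compare $m=\lfloor\lambda n/k\rfloor$ Gaussian rows with $\lfloor\alpha m\rfloor$ sparse rows, as $n\to\infty$ with $L,\lambda,\alpha$ fixed.

In the Gaussian case, the Gram matrix of the first $L$ columns of $R/\sqrt n$ tends to $(\lambda/k)I_L$. In the sparse case, with probability tending to one no row meets two of these columns, and their numbers of nonzero entries tend to independent $\mathrm{Poisson}(\alpha\lambda)$ variables. In the limit the signs are therefore observed independently, with Bayes errors
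$$e_\infty=\Phi(-t\sqrt\lambda),\qquad e_k=\mathbb E\,\Phi(-t\sqrt Z),\qquad Z\sim\mathrm{Poisson}(\alpha\lambda).$$
Posterior means of independent signs multiply. So the limiting Bayes error for the class is $\frac12(1-(1-2e)^L)$, with $e=e_\infty$ or $e=e_k$.

**Proof of P3.** Take $L=1$, $\alpha=2$ and $\lambda=1/100$. Then
$$\tfrac12-e_\infty\ge0.039\min\{1,t\},\qquad\tfrac12-e_k\le\mathbb EZ\cdot\min\Big\{\tfrac12,\frac t{\sqrt{2\pi}}\Big\}\le0.01\min\{1,t\}.$$
The gap exceeds $\min\{1,t\}/40$, so P3 holds for large $n$.

**Proof of P4.** Take $\alpha=1+t^2/4$. For every $\delta>0$ there is $c_\delta>0$ such that $\Phi(-w)\ge c_\delta\exp(-(1+\delta)w^2/2)$ for all $w\ge0$. Hence
$$e_\infty\le\exp(-\lambda t^2/2),\qquad e_k\ge c_\delta\exp\Big(-\alpha\lambda\big(1-\exp(-(1+\delta)t^2/2)\big)\Big).$$
For $w>0$ we have $(1+w/2)(1-\exp(-w))<w$. Taking $w=t^2/2$ and $\delta$ small shows that $e_k/e_\infty\to\infty$ as $\lambda\to\infty$. With $L=\lceil(e_ke_\infty)^{-1/2}\rceil$, we get $Le_\infty\to0$ and $Le_k\to\infty$. The two class errors tend to $0$ and $1/2$. Choose $\lambda$ large, and then $n$ large.

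**Proof of P5.** Take two equally likely classes, each with independent symmetric coordinates. In the first, $h_i=\pm1/\sqrt2$. In the second, $h_i$ equals $0$ with probability $1/2$ and $\pm1$ otherwise. Fix the numbers of rows and let $n\to\infty$.

Given a Gaussian matrix, the Lindeberg central limit theorem shows that $Rx$ tends in law to $\mathcal N(0,I_m/2)$ in both classes, for almost every sequence of columns. After the noise is added, the convergence holds in total variation. Thus $\mathcal E_\infty(m)\to1/2$.

A fixed number $m'$ of sparse rows have disjoint supports with probability tending to one. Their outputs are then independent given the class, have bounded eighth moments, and have fourth moments that differ between the classes by $1/(4k)$. By Chebyshev's inequality, thresholding the empirical fourth moment has error at most $Ck^2/m'$. Enlarging $C$ gives P5. □

### A.3 Proof of Theorem 3

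Given $R$, the observation $R\tilde h/\sqrt n$ equals $Rx$ plus Gaussian noise with covariance $\sigma^2RR^\top/n$. Put $L=\lceil1/\beta\rceil$ and
$$\sigma_0=\frac{\sigma}{1+L/k},\qquad\sigma_1=\sigma(1+L/k).$$
Since $k\ge9L^2$, we have $\sigma_0\ge\sigma/2$ and $\sigma_1\le(1+k^{-1/2})\sigma_0$.

For the Gaussian matrix, $m/n\to0$ implies $\|RR^\top/n-I\|_{\rm op}\to0$ in probability. So with probability tending to one, the noise covariance is at least $\sigma_0^2I$. On that event, the exact observation can be obtained from model (1) at level $\sigma_0$ by adding independent noise.

The sparse matrix has $M\le2n^{1-\beta}$ rows. Fix one row. The other rows have at most $Mk$ entries in its support columns, and any $L$ specified entries are all nonzero with probability at most $(k/n)^L$. So the probability that some row has at least $L$ overlaps with the others is at most
$$M(Mk^2/n)^L\le2(2k^2)^Ln^{-\beta}\to0 .$$
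Otherwise Gershgorin's theorem gives $RR^\top/n\preceq(1+L/k)I$. On that event, model (1) at level $\sigma_1$ can be obtained from the exact observation by adding independent noise.

For $n\ge n_0(k,\beta)$, the two exceptional probabilities sum to at most $k^{-c}$. They depend only on the matrices, and both errors lie in $[0,1]$. Applying P2 with noise levels $\sigma_0$ and $\sigma_1$ gives
$$\tilde{\mathcal E}_k\big(\lfloor(1+\varepsilon)m\rfloor\big)-\tilde{\mathcal E}_\infty(m)\le\frac4{\varepsilon\sigma_0k^c}+k^{-c}\le\frac9{\varepsilon\sigma k^c}.\qquad\square$$
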